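# Pure Differentially Private Regression: Minimax Rates for Every Function Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Determining how much data private learning requires is a basic problem in learning theory. For binary classification under $(\varepsilon,0)$-differential privacy (DP), the answer is given by the representation dimension. For regression, the known general results concern learnability, and optimal rates are available only for particular classes. Our first contribution determines the minimax excess risk of $\varepsilon$-DP *agnostic regression* with absolute loss for *every* bounded function class, up to logarithmic factors. Our second contribution does the same for *least squares with noisy labels*, up to a factor $n^{o(1)}$. The latter rate has three terms: one for estimation, one for hiding the labels, and one for hiding the features. To attain it, we construct a prior that adapts to the feature distribution but barely changes when one record is replaced. Both rates hold up to an additive term of order $1/(n\varepsilon)$, and both depend only on the fat-shattering dimension and a scale-sensitive representation dimension. Our third contribution shows that these two dimensions cannot determine the rate of *misspecified* least squares.

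## 1 Introduction

Many quantities predicted from personal data are real numbers, such as a drug dose, an income, or a household's energy use. A model fitted to such data can reveal the records used to train it. Before choosing a model class, one would like to know how much accuracy it costs to prevent this.

*Differential privacy* [DMNS06] makes the question precise. An algorithm $\mathcal A$ is $\varepsilon$-DP if
$$\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(S')\in E)$$
for every event $E$ and all *adjacent* data sets $S,S'$, meaning that they differ in one record. This is *pure* DP. Approximate DP allows an additive term $\delta$ on the right.

Beimel, Nissim and Stemmer [BNS19] characterized pure DP binary classification by the representation dimension, which Feldman and Xiao [FX15] identified with one-way communication complexity; see also [AMSY24, PAC27]. Less is known for real-valued classes. Arunachalam, Quek and Smolin [AQS21] showed that a real-valued representation dimension must be finite. The works [JKT20, Gol21] give conditions for learnability under approximate DP. Optimal rates are known for specific models, including linear predictors [ABG+22] and smooth functions under a regular design [CCV24]. To our knowledge, the optimal rate for a general class has remained open.

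Let $\mathcal F\subseteq[-1,1]^{\mathcal X}$ be nonempty. A learner receives $n$ i.i.d. examples from a distribution $\mathcal D$ on $\mathcal X\times[-2,2]$, whose feature marginal $P$ is arbitrary and unknown. It may return any $h:\mathcal X\to[-1,1]$. We study
$$\mathfrak M_1=\inf_{\varepsilon\text{-DP}}\ \sup_{\mathcal D}\Big(\mathbb E|h(x)-y|-\inf_{f\in\mathcal F}\mathbb E|f(x)-y|\Big),$$
$$\mathfrak M_2=\inf_{\varepsilon\text{-DP}}\ \sup_{\mathcal D:\ \mathbb E[y\mid x]=f^*(x),\ f^*\in\mathcal F}\mathbb E\|h-f^*\|_{L_2(P)}^2 .$$

Two dimensions govern these risks. The *fat-shattering dimension* $d(r)$ is the largest number of pairs $(x_i,s_i)$ such that, for every sign vector $\sigma$, some $f\in\mathcal F$ has $\sigma_i(f(x_i)-s_i)\ge r$ for all $i$. The second dimension adapts the notion in [BNS19, AQS21].

**Definition 1.** The *representation dimension at scale $r$* is
$$R(r)=\inf_\mu\ \sup_{f\in\mathcal F,\ P}\ \log\frac1{\mu\{g:\|g-f\|_{L_1(P)}\le r\}},$$
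where $\mu$ ranges over *priors*, that is, probability measures on $[-1,1]^{\mathcal X}$.

**Our first contribution** (Theorem 2.1) is that $\mathfrak M_1$ is given, up to logarithms and an additive $1/(n\varepsilon)$, by
$$\Psi_1=\sup_{0<r\le1}\min\Big\{r,\ \ r\sqrt{\frac{d(r)}n}+\frac{r\,R(r)}{n\varepsilon}\Big\}.$$

**Our second contribution** (Theorem 3.2) is that $\mathfrak M_2$ is given, up to $n^{o(1)}$ and the same additive term, by
$$\Psi_2=\sup_{0<r\le1}\min\Big\{r^2,\ \ \frac{d(r)}n+\frac{r\,d(r)}{n\varepsilon}+\frac{r^2R(r)}{n\varepsilon}\Big\}.$$
The last two terms differ because $R$ can be arbitrarily larger than $d$. For example, thresholds on $M$ points have $d=1$ and $R\asymp\log M$ at small constant scales [FX15].

**Our third contribution** (Section 5) evaluates these rates on examples. It also exhibits two classes with the same dimensions whose rates for misspecified least squares differ polynomially.

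All results are statistical. We make no claim about running time.

**Multiscale selection.** The standard general learner applies the exponential mechanism [MT07] at a single scale $r$, and its privacy cost is $R(r)/(n\varepsilon)$. We instead keep an interval of possible predictions at each $x$ and halve it repeatedly. When the intervals have width $r$, one record changes the relevant optimal values by only $O(r/n)$. Related ideas appear in private localization [FKT20], private query release [BBNS19], and algorithmic chaining [GG15, AA20]. Our main new tool is Theorem 3.1, which reduces the cost of selection from $R$ to $d$ by reweighting the prior in a stable way.

**Notation.** We take $\mathcal X$ countable and, as is customary, assume that events defined by suprema over $\mathcal F$ are measurable. Throughout, $1/n\le\varepsilon\le1$ and $n$ exceeds an absolute constant. The letters $c,C$ denote positive absolute constants, which $\lesssim$ hides. We write $\mathcal L$ and $\mathcal L_S$ for population and empirical risk, and $P_S$ for the empirical distribution.

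Let $N(t)$ be the largest sup-norm $t$-covering number of $\mathcal F$ on a list of at most $n$ points. By [ABCH97] and [AB99, Theorem 12.8],
$$\log N(t)\lesssim d(t/4)\log^2(2n/t)\qquad(0<t\le1).\tag{1}$$

**Roadmap.** Sections 2 and 3 give the two algorithms, Section 4 the lower bounds, and Section 5 the applications. Appendix A tabulates the rates, and Appendices B–E contain the proofs.

## 2 Excess Risk Bounds for Agnostic Regression

### 2.1 Choice of prior

Median boosting [Keg03] turns average accuracy into accuracy at every sample point.

**Lemma 2.1.** Let $0<w\le2$ and $R(w/320)<\infty$. There are a prior $\nu_w$ and a number $D_w$ with
$$3\log n\le D_w\le C\big(1+R(w/320)\big)\log n$$
such that, for every $f\in\mathcal F$ and every list of at most $2n$ points,
$$\nu_w\{g:|g-f|<w/32\text{ on the list}\}\ge e^{-D_w}.$$

If $R(w/320)=\infty$, let $\nu_w$ be the point mass at zero and put $D_w=\infty$.

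### 2.2 Halving the range of predictions

Put $w_j=2^{2-j}$. Functions $g_1,g_2,\dots$ determine nested intervals as follows. Start from $I_0(x)=[-1,1]$. If $I_{j-1}(x)=[a,a+w_j]$, let $h_j(x)$ be the point of $[a+w_j/4,\ a+3w_j/4]$ nearest to $g_j(x)$. Let $I_j(x)$ have center $h_j(x)$ and length $w_j/2$. Write $\Pi_j$ for pointwise projection onto $I_j$, and put $h_0=0$.

**Lemma 2.2.** For every $f:\mathcal X\to[-1,1]$, pointwise,
$$|\Pi_jf-\Pi_{j-1}f|\le\tfrac{w_j}2\,\mathbf 1\{|f-g_j|\ge w_j/4\},$$
$$(h_J-f)^2\le w_J^2+2\sum_{j\le J}w_j^2\,\mathbf 1\{|f-g_j|\ge w_j/4\}.$$

### 2.3 Algorithm and excess risk

**Algorithm 1 (Agnostic regression).**

1. Put $J=\lceil\log_2n\rceil$. Take disjoint blocks $S_1,\dots,S_J$ of $m=\lfloor n/J\rfloor$ examples each.
2. For $j=1,\dots,J$, define
$$q_j(g)=\inf_{f\in\mathcal F}\Big\{\mathcal L_{S_j}(\Pi_{j-1}f)+w_j\,P_{S_j}\big(|f-g|\ge w_j/8\big)\Big\},$$
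and draw $g_j$ with $\nu_{w_j}$-density proportional to $\exp\big(-\varepsilon m\,q_j(g)/(4w_j)\big)$.
3. Return $h_J$.

Each round releases a coarse description of an approximate empirical minimizer. A score of this form, minimizing error plus disagreement over the class, was used for binary classification in [LWY25].

**Theorem 2.1.** For any loss that is 1-Lipschitz in the prediction, Algorithm 1 is $\varepsilon$-DP and has expected excess risk at most $C\log^4n\,(\Psi_1+1/(n\varepsilon))$. For the absolute loss,
$$\frac{c\,\Psi_1}{\log n}\ \le\ \mathfrak M_1+\frac1{n\varepsilon}\ \le\ C\log^4n\,\Big(\Psi_1+\frac1{n\varepsilon}\Big).$$

The upper bound requires convexity of neither the loss nor the class. Compared with single-scale selection, it multiplies the privacy term by $r$. Its statistical term involves only $d$, even though the output need not belong to $\mathcal F$.

## 3 Risk Bounds for Least Squares with Noisy Labels

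Interval halving alone has privacy cost $rR(r)/(n\varepsilon)$. To reach $\Psi_2$, we select from a prior that puts mass about $e^{-d}$, rather than $e^{-R}$, near each $f$. Such a prior must depend on the private features.

### 3.1 Stable priors

Put $K=\lceil\sqrt{2\log_2n}\,\rceil$ and $k=2^K$. Then $k^K\ge n^2$ and $k=e^{O(\sqrt{\log n})}$.

**Theorem 3.1.** Let $0<w\le2$, $0<\eta\le1$, $m\le n$, and $D_w\le n^2$. Put
$$t=\frac w{16kK},\qquad\Lambda=\log\big(2kN(t)\big),\qquad\gamma=\frac{CkK(D_w+\Lambda)}{\eta m}.$$
There are priors $\pi_T$, indexed by $T\in\mathcal X^m$, with the following properties.

a) For all adjacent $T,T'$, we have $e^{-\eta}\le d\pi_T/d\pi_{T'}\le e^\eta$.

b) For every $P$ and $f\in\mathcal F$, with probability at least $1-n^{-3}$ over $T\sim P^m$,
$$\pi_T\big\{g:P(|g-f|\ge w/4)\le\gamma\big\}\ge e^{-2-2\Lambda}.$$

For binary classes, the relabeling method of [BNS15] has a similar effect, because a new point splits each labeling into at most two. Approximate covers of a real-valued class have no such structure.

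Our construction applies a variant of Shtarkov's normalization [Sht87] repeatedly. Each application divides the negative logarithm of the mass near $f$ by $k$, up to an additive $\Lambda$. It also roughly doubles the sensitivity. Balancing these two effects produces the factor $e^{O(\sqrt{\log n})}$. Private data-dependent priors were used for a different purpose in [DR18].

### 3.2 Algorithm and risk

The selection step uses the multiscale Gibbs distribution of Asadi and Abbe [AA20], with temperatures set by the privacy constraint. Here $\mathcal L_S$ is the empirical squared loss.

**Algorithm 2 (Noisy least squares).**

1. Put $\psi=\Psi_2+1/(n\varepsilon)$ and $r_j=w_j/(320kK)$. Let $J$ be the largest $j\ge1$ with $r_j^2>\psi$. If there is none, return $0$.
2. Take disjoint blocks $T,S$ of size $m=\lfloor n/2\rfloor$. From the features of $T$, build $\pi_j$ by Theorem 3.1 with $w=w_j$ and $\eta=\varepsilon/(2J^2)$.
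3. Put $\beta_j=\min\{m/72,\ \varepsilon m/(12Jw_j)\}$, and define
$$V_J(g_1,\dots,g_J)=\mathcal L_S(h_J),\qquad V_{j-1}=-\frac1{\beta_j}\log\int e^{-\beta_jV_j}\,\pi_j(dg_j).$$
4. For $j=1,\dots,J$, draw $g_j$ with $\pi_j$-density $e^{-\beta_j(V_j-V_{j-1})}$. Return $h_J$.

The priors themselves are never released.

**Theorem 3.2.** Algorithm 2 is $\varepsilon$-DP and attains the upper bound in
$$\frac{c\,\Psi_2}{\log^2n}\ \le\ \mathfrak M_2+\frac1{n\varepsilon}\ \le\ e^{C\sqrt{\log n}}\Big(\Psi_2+\frac1{n\varepsilon}\Big).$$

This determines the exponent of every polynomial rate. We do not know whether the subpolynomial factor can be made polylogarithmic.

## 4 From Private Learners to Dimension Bounds

The lower bounds in Theorems 2.1 and 3.2 follow by adding the next two propositions and taking the supremum over $r$. The first turns a private learner into a prior, as in [BNS19].

**Proposition 4.1.** For every $0<r\le1$,
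$$\mathfrak M_1+\frac1{n\varepsilon}\gtrsim\min\Big\{r,\frac{rR(r)}{n\varepsilon}\Big\},\qquad\mathfrak M_2+\frac1{n\varepsilon}\gtrsim\frac1{\log n}\min\Big\{r^2,\frac{r^2R(r)}{n\varepsilon}\Big\}.$$

The second keeps the feature distribution fixed and uses only the privacy of the labels.

**Proposition 4.2.** For every $0<r\le1$,
$$\mathfrak M_1+\frac1{n\varepsilon}\gtrsim\frac1{\log n}\min\Big\{r,\ r\sqrt{\frac{d(r)}n}\Big\},$$
$$\mathfrak M_2+\frac1{n\varepsilon}\gtrsim\frac1{\log^2n}\min\Big\{r^2,\ \frac{d(r)}n+\frac{r\,d(r)}{n\varepsilon}\Big\}.$$

## 5 Applications to Nonparametric Classes, Quadratic Forms, and Misspecified Models

### 5.1 Classes of polynomial complexity

**Corollary 5.1.** Suppose $d(r)\asymp R(r)\asymp r^{-a}$ as $r\to0$, where $a>0$. Then, with constants depending on the class,
$$\Psi_1\asymp n^{-\min\{1/2,\,1/a\}}+(n\varepsilon)^{-\min\{1,\,1/a\}},\qquad\Psi_2\asymp n^{-2/(2+a)}+(n\varepsilon)^{-\min\{1,\,2/(1+a)\}}.$$
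This applies with $a=p/s$ to the unit Hölder ball of smoothness $s$ on the rational points of $[0,1]^p$.

For $a\ge1$, the second rate has the exponents familiar from smooth regression under a regular design [CCV24]. Here the design is arbitrary.

### 5.2 Quadratic forms

Let $\mathcal X$ consist of the rational symmetric $p\times p$ matrices of operator norm at most one. Let $\mathcal F=\{A\mapsto v^\top Av:\|v\|_2=1\}$. This class describes the expected measurement outcomes of a real pure quantum state.

**Corollary 5.2.** For large $p$ and $\sqrt p\le n\varepsilon\le p$, both $\Psi_1$ and $\Psi_2$ lie between $c\sqrt p/(n\varepsilon)$ and $C\sqrt p\log p/(n\varepsilon)$.

Neither the parameter count $p$ nor the fat-shattering dimension $O(\log p/r^2)$ predicts this rate.

### 5.3 Misspecified least squares

The definition of $\mathfrak M_2$ assumes $\mathbb E[y\mid x]\in\mathcal F$. Without this assumption, the orders of magnitude of $d$ and $R$ no longer determine the rate.

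**Proposition 5.1.** Let $p$ be large, $\rho=1/p$, $n=p^2$, and $\varepsilon=1/(2p)$. Consider the cube $\{\pm\rho\}^{[p]}$ and the class of parities on $\{0,1\}^p$ multiplied by $\rho$.

a) Both classes have $d(r)=p\,\mathbf 1\{r\le\rho\}$ and $\frac p8\mathbf 1\{r\le\rho/4\}\le R(r)\le p\,\mathbf 1\{r\le\rho\}$.

b) With labels in $[-1,1]$, the minimax $\varepsilon$-DP agnostic excess squared loss is $O(n^{-2/3})$ for the cube and $\Omega(n^{-1/2})$ for the parities.

## Appendix A. Summary Table of Main Results

The table lists privacy terms only and omits logarithmic and subpolynomial factors.

| Class | Problem | Single-scale selection | Optimal rate (this paper) |
|---|---|---|---|
| $d\asymp R\asymp r^{-a}$ | Agnostic, absolute loss | $(n\varepsilon)^{-1/(1+a)}$ | $(n\varepsilon)^{-\min\{1,1/a\}}$ |
| $d\asymp R\asymp r^{-a}$ | Noisy least squares | $(n\varepsilon)^{-2/(2+a)}$ | $(n\varepsilon)^{-\min\{1,2/(1+a)\}}$ |
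| Quadratic forms, $\sqrt p\le n\varepsilon\le p$ | Agnostic, absolute loss | $(\sqrt p/n\varepsilon)^{1/2}$ | $\sqrt p/(n\varepsilon)$ |
| Quadratic forms, $\sqrt p\le n\varepsilon\le p$ | Noisy least squares | $(\sqrt p/n\varepsilon)^{2/3}$ | $\sqrt p/(n\varepsilon)$ |

## Appendix B. Proofs of Results in Section 2

### B.1 Proof of Lemma 2.1

Put $r=w/320$. Choose $\mu$ giving mass at least $e^{-R(r)-1}$ to every set in Definition 1. Let $\tau$ be the least odd integer above $3\log(2n)$. Let $\nu_w$ be the law of the pointwise median of $\tau$ independent draws from $\mu$, and put $D_w=\tau(1+R(r))$.

Say that $g$ *misses* $x$ if $|g(x)-f(x)|\ge10r$. Before each draw, give each listed point weight $4^b$, where $b$ counts the earlier draws that missed it. With conditional probability at least $e^{-R(r)-1}$, the draw is within $r$ of $f$ in $L_1$ of the normalized weights. It then misses at most a tenth of the weight, so the total weight grows by a factor of at most $1.3$.

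All $\tau$ draws behave this way with probability at least $e^{-D_w}$. The final weight is then at most $2n(1.3)^\tau<2^\tau$. Hence each point is missed by fewer than half of the draws, and the median misses no point. ∎

### B.2 Proof of Lemma 2.2

The interval $I_j$ contains every point of $I_{j-1}$ within $w_j/4$ of $\Pi_{j-1}g_j$. Projections are 1-Lipschitz, so $|f-g_j|<w_j/4$ implies $\Pi_{j-1}f\in I_j$. Also, $\Pi_j=\Pi_j\Pi_{j-1}$, and every point of $I_{j-1}$ is within $w_j/2$ of $I_j$. This proves the first inequality.

Since $\Pi_0f=f$, summing the geometric series gives
$$|h_J-f|\le w_J/4+\max_{j\le J}w_j\mathbf 1\{|f-g_j|\ge w_j/4\}.$$
Squaring gives the second inequality. ∎

### B.3 Proof of Theorem 2.1

We first prove a generalization bound for one fixed function $g$.

**Lemma B.1.** Fix $g$, let $S\sim P^m$ with $m\le n$, and let $\gamma m\ge1$. With probability at least $1-2e^{D_w-\gamma m/2}$, every $f\in\mathcal F$ with $P_S(|f-g|\ge w/8)\le\gamma$ satisfies $P(|f-g|\ge w/4)\le8\gamma$.

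*Proof.* Suppose $f$ violates the claim, and draw an independent sample $S'$ of size $m$. By Chernoff's bound, $P_{S'}(|f-g|\ge w/4)\ge4\gamma$ with probability at least $1/2$.

On $S\cup S'$, take a maximal subset of $\mathcal F$ whose pairwise sup-distances are at least $w/16$. The open $w/32$-balls around its members are disjoint, so by Lemma 2.1 it has at most $e^{D_w}$ members. Some member $f'$ is within $w/16$ of $f$. The set $\{|f'-g|\ge3w/16\}$ then contains $a\le\gamma m$ points of $S$ and $a'\ge4\gamma m$ points of $S'$.

Now swap corresponding entries of $S$ and $S'$ independently at random. For each $f'$, the total $a+a'$ is unchanged. The event above requires $a'-a\ge\frac35(a+a')$ and $a+a'\ge4\gamma m$. By Hoeffding's inequality, it has probability at most $e^{-0.18(a+a')}\le e^{-\gamma m/2}$. A union bound over $f'$ completes the proof. ∎

**Privacy.** Fix $g_1,\dots,g_{j-1}$. Subtracting $\mathcal L_{S_j}(h_{j-1})$ from $q_j$ does not change the law of $g_j$. After this subtraction, each record contributes a number in $[-w_j/(2m),\ 3w_j/(2m)]$ inside the infimum. Replacing a record therefore changes the score by at most $2w_j/m$, and the normalized density by a factor of at most $e^\varepsilon$. Each record enters only one of the conditional laws, so the whole sequence is $\varepsilon$-DP.

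**One round.** Let $O_j=\inf_f\mathcal L(\Pi_jf)$. Lemma 2.2 always gives $O_j\le O_{j-1}+w_j/2$. Condition on the earlier rounds, drop the index $j$ from $S,w,q,g$, and suppose $D=D_w<\infty$. Put
$$q_*=\inf_f\mathcal L_S(\Pi_{j-1}f),\qquad\gamma=\frac{8D}{\varepsilon m}.$$

We have $q\ge q_*$. For each $f$, Lemma 2.1 gives prior mass at least $e^{-D}$ to the set $\{q\le\mathcal L_S(\Pi_{j-1}f)\}$. Hence the $\nu_w$-density of $g$ is at most
$$e^D\exp\big(-\varepsilon m(q(g)-q_*)/(4w)\big)\le e^D.$$
This has two consequences:

- The event $q(g)\ge q_*+w\gamma$ has probability at most $e^{-D}\le n^{-3}$.
- The conclusion of Lemma B.1 fails for the selected $g$ with probability at most $e^D\cdot2e^{D-\gamma m/2}\le n^{-3}$.

Outside these events, some $\hat f\in\mathcal F$ satisfies
$$\mathcal L_S(\Pi_{j-1}\hat f)\le q_*+w\gamma,\qquad P(|\hat f-g|\ge w/4)\le8\gamma.$$
Let $Z$ be the supremum minus the infimum of $(\mathcal L-\mathcal L_S)(\Pi_{j-1}f)$ over $f\in\mathcal F$. By Lemma 2.2,
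$$O_j\le\mathcal L(\Pi_{j-1}\hat f)+4w\gamma\le O_{j-1}+Z+5w\gamma.$$

The block $S$ is independent of $\Pi_{j-1}$. Symmetrization and contraction therefore give $\mathbb EZ\le4\,\mathrm{Rad}_m$, where $\mathrm{Rad}_m$ is the worst-case Rademacher complexity of $\mathcal F$ on $m$ points. In all cases, including $D=\infty$,
$$\mathbb E[O_j-O_{j-1}]\le4\,\mathrm{Rad}_m+5w_j\min\Big\{1,\frac{8D_{w_j}}{\varepsilon m}\Big\}+\frac2{n^3}.\tag{2}$$

**Summing the rounds.** Taking $r=w_j/320$ in $\Psi_1$ bounds the middle term of (2) by $C\log^2n\,(\Psi_1+1/(n\varepsilon))$.

For the first term, put $\rho=\min\{1,8\Psi_1+1/n\}$. If $\rho<t\le1$, then $t/4>\Psi_1$, and so $\sqrt{d(t/4)}\le4\Psi_1\sqrt n/t$. Dudley's inequality and (1) yield
$$\mathrm{Rad}_m\lesssim\rho+\int_\rho^1\sqrt{\frac{\log N(t)}m}\,dt\lesssim\frac1n+\Psi_1\log^{5/2}n.$$

Finally, $O_0=\inf_f\mathcal L(f)$ and $\mathcal L(h_J)\le O_J+1/n$. Summing (2) proves the upper bound. The lower bound is proved in Appendix D. ∎

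## Appendix C. Proofs of Results in Section 3

### C.1 Proof of Theorem 3.1

Write $D=D_w$ and $\lambda=\eta/(4k)$. Let $e_\rho(f,g)$ count the entries of $T$ at which $|f-g|\ge\rho$. Starting from $(\rho_0,E_0,L_0)=(w/32,\,0,\,D)$, define
$$\rho_{s+1}=\rho_s+2kt,\qquad E_{s+1}=E_s+\frac{L_s+1}\lambda,\qquad L_{s+1}=\frac{L_s}k+\Lambda.$$
These numbers do not depend on $T$. We construct priors $\pi^0=\nu_w,\pi^1,\dots,\pi^K=\pi_T$ such that, for every $T$ and every $f\in\mathcal F$,
$$\pi^s\{g:e_{\rho_s}(f,g)\le E_s\}\ge e^{-L_s}.\tag{3}$$
Lemma 2.1 gives the case $s=0$.

Given $\pi^s$, define for $0\le i\le k$
$$\Phi_i(f,g)=\exp\big(-\lambda\,(e_{\rho_s+2it}(f,g)-E_s)_+\big),\qquad Z_i(f)=\int\Phi_i(f,g)\,\pi^s(dg).$$
By (3), $e^{-L_s}\le Z_0(f)\le\dots\le Z_k(f)\le1$. Set
$$U(g)=\max_{0\le i<k}\ \sup_{f\in\mathcal F}\frac{\Phi_i(f,g)}{Z_{i+1}(f)},\qquad d\pi^{s+1}=\frac{U\,d\pi^s}{\int U\,d\pi^s}.$$

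**Step 1: the normalizer is at most $kN(t)$.** Cover $\mathcal F$ on $T$ by $N(t)$ balls of radius $t$. Fix $i<k$ and a center $u$, and put
$$\phi(g)=\exp\big(-\lambda\,(e_{\rho_s+(2i+1)t}(u,g)-E_s)_+\big).$$
For every $f$ in the ball around $u$, the triangle inequality gives $\Phi_i(f,g)\le\phi(g)\le\Phi_{i+1}(f,g)$. Thus
$$\frac{\Phi_i(f,g)}{Z_{i+1}(f)}\le\frac{\phi(g)}{\int\phi\,d\pi^s}.$$
The right side integrates to one. Summing over $i$ and $u$ gives $\int U\,d\pi^s\le kN(t)$.

**Step 2: the induction step for (3).** Fix $f$. The $k$ ratios $Z_i(f)/Z_{i+1}(f)$ have product at least $e^{-L_s}$, so one of them is at least $e^{-L_s/k}$. For that $i$, let
$$A=\{g:e_{\rho_s+2it}(f,g)\le E_{s+1}\}.$$
Outside $A$, we have $\Phi_i(f,g)\le e^{-L_s-1}\le Z_i(f)/2$. Therefore
$$\int_AU\,d\pi^s\ge\frac{Z_i(f)}{2Z_{i+1}(f)}\ge\frac12e^{-L_s/k}.$$
By Step 1, $\pi^{s+1}(A)\ge e^{-L_{s+1}}$. Since $\rho_s+2it\le\rho_{s+1}$, this proves (3) for $s+1$.

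**Step 3: stability.** Let $T,T'$ be adjacent, and suppose $\log(d\pi^s_T/d\pi^s_{T'})$ takes values in $[a,b]$. Each $\log\Phi_i$ changes by at most $\lambda$. The log-ratio of the two versions of $Z_i(f)$ thus lies in $[a-\lambda,\ b+\lambda]$. The log-ratio of the two versions of $U$ lies in $[-b-2\lambda,\ -a+2\lambda]$.

It follows that $\log(d\pi^{s+1}_T/d\pi^{s+1}_{T'})$ takes values in an interval of length $2(b-a)+4\lambda$. The length starts at zero, so after $K$ steps it is at most $4\lambda(2^K-1)\le\eta$. The interval contains zero because both measures have total mass one. This proves a).

**Step 4: from $T$ to $P$.** The recursions give $L_s\le D/k^s+2\Lambda$, and hence
$$L_K\le1+2\Lambda,\qquad\rho_K\le w/4,\qquad E_K\le4kK(D+2\Lambda+1)/\eta.$$
At step $s$ we have $U\le e^{L_s}$ and $\int U\,d\pi^s\ge e^{-L_s}$. So $d\pi_T/d\nu_w\le e^B$, where $B=2K(D+2\Lambda)$.

Call $g$ *bad* if $P(|g-f|\ge w/4)>\gamma$. Choose $C$ large enough that $\gamma m\ge2E_K$. For a fixed bad $g$, Chernoff's bound gives $\mathbb P_T(e_{w/4}(f,g)\le E_K)\le e^{-\gamma m/8}$. Hence
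$$\mathbb E_T\,\pi_T\{g\text{ bad}:e_{w/4}(f,g)\le E_K\}\le e^{B-\gamma m/8}.$$
By Markov's inequality, this mass exceeds $e^{-L_K}/2$ with probability at most $2e^{L_K+B-\gamma m/8}$. That is at most $n^{-3}$ for large $C$. Otherwise, (3) leaves mass at least $e^{-L_K}/2\ge e^{-2-2\Lambda}$ on functions that are not bad. This proves b). ∎

### C.2 Proof of Theorem 3.2

For $j\le J$ we have $r_j^2>\Psi_2$, so the definition of $\Psi_2$ gives
$$\frac{d(r_j)}n+\frac{r_jd(r_j)}{n\varepsilon}+\frac{r_j^2R(r_j)}{n\varepsilon}\le\Psi_2.\tag{4}$$
In particular, $R(w_j/320)\le R(r_j)\le n$. Thus $D_{w_j}\le n^2$ and Theorem 3.1 applies. Write $\Lambda_j,\gamma_j$ for its parameters. Note also that $r_j\ge n^{-1/2}$, $J\le\log_2n$, and $\beta_1\le\dots\le\beta_J$.

**Privacy for $S$.** Let $S,S'$ be adjacent, and fix $g_1,\dots,g_{j-1}$. Every continuation has $h_J(x)\in I_{j-1}(x)$, and the squared loss is 6-Lipschitz. So, over all continuations, $\mathcal L_S(h_J)-\mathcal L_{S'}(h_J)$ lies in one interval of length $12w_j/m$.

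The map $V_i\mapsto V_{i-1}$ is monotone and commutes with adding constants. Hence $V_j-V_j'$ and $V_{j-1}-V_{j-1}'$ lie in that same interval. The conditional log-density of $g_j$ therefore changes by at most $12\beta_jw_j/m\le\varepsilon/J$. Summing over $j$ gives $\varepsilon$.

**Privacy for $T$.** For adjacent $T,T'$, Theorem 3.1a) and backward induction give $|V_j-V_j'|\le\eta\sum_{i>j}\beta_i^{-1}$. Since the $\beta_i$ are nondecreasing, the conditional law of $g_j$ changes by a factor of at most
$$\exp\big(\eta+(J-j)\eta+(J-j+1)\eta\big)\le e^{2J\eta}.$$
The product over $j$ is at most $e^\varepsilon$.

**Risk.** Let $G_j=\{g:P(|g-f^*|\ge w_j/4)\le\gamma_j\}$. Condition on a block $T$ for which $\pi_j(G_j)\ge e^{-2-2\Lambda_j}$ for all $j$. The remaining blocks contribute at most $4J/n^3$ to the risk.

Let $Q$ be the law of $(g_1,\dots,g_J)$ given $S$. Put $\pi=\bigotimes_j\pi_j$ and $\beta=m/72$. Let $\kappa_j\ge0$ be the expected conditional KL divergence of $g_j$ from $\pi_j$. By construction, $\kappa_j=\beta_j\mathbb E_Q[V_{j-1}-V_j]$. Telescoping and the chain rule give
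$$\mathbb E_Q\mathcal L_S(h_J)+\frac{\mathrm{KL}(Q\|\pi)}\beta\le\mathbb E_Q\mathcal L_S(h_J)+\sum_j\frac{\kappa_j}{\beta_j}=V_0.\tag{5}$$

We bound the left side from below by the standard exponential-moment argument [Zha06]. For fixed $h$, put $X=(h(x)-y)^2-(f^*(x)-y)^2$ and $\delta^2=\|h-f^*\|_{L_2(P)}^2$. Then $|X|\le9$, $\mathbb EX=\delta^2$, and $\mathbb EX^2\le36\delta^2$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$, we get $\mathbb Ee^{-X/72}\le e^{-\delta^2/144}$. Thus
$$\mathbb E_S\exp\Big(\beta\big(\tfrac12\delta^2-\mathcal L_S(h)+\mathcal L_S(f^*)\big)\Big)\le1.$$
The prior $\pi$ is independent of $S$. The Donsker–Varadhan inequality, Jensen's inequality and (5) now yield
$$\tfrac12\mathbb E\|h_J-f^*\|_{L_2(P)}^2\le\mathbb E_SV_0-\mathcal L(f^*).$$

To bound $V_0$ from above, restrict the integral defining $V_{j-1}$ to $G_j$ and apply Jensen's inequality:
$$V_{j-1}\le\mathbb E_{g_j\sim\pi_j(\cdot\mid G_j)}V_j+\frac{2+2\Lambda_j}{\beta_j}.$$
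Iterate this bound, average over $S$, and apply Lemma 2.2. The result is
$$\tfrac12\mathbb E\|h_J-f^*\|_{L_2(P)}^2\le w_J^2+2\sum_jw_j^2\gamma_j+\sum_j\frac{2+2\Lambda_j}{\beta_j}.\tag{6}$$

By maximality of $J$, we have $w_J^2\lesssim k^2K^2\psi$. By (1), $\Lambda_j\lesssim(1+d(r_j))\log^2n$. Consequently,
$$w_j^2\gamma_j\le k^3\log^Cn\cdot\frac{r_j^2\big(1+R(r_j)+d(r_j)\big)}{n\varepsilon},$$
$$\frac{2+2\Lambda_j}{\beta_j}\le k\log^Cn\cdot\big(1+d(r_j)\big)\Big(\frac1n+\frac{r_j}{n\varepsilon}\Big).$$
By (4), the right side of (6) is at most $k^3\log^Cn\cdot\psi=e^{O(\sqrt{\log n})}\psi$. The lower bound is proved in Appendix D. ∎

## Appendix D. Proofs of Results in Section 4

### D.1 Proof of Proposition 4.1

Suppose random data sets $S,S_0$ can be coupled so that they differ in at most $H$ records in expectation. Markov's inequality and group privacy show that
$$\mathbb P(\mathcal A(S)\in E)\ge\tfrac34\quad\Longrightarrow\quad\mathbb P(\mathcal A(S_0)\in E)\ge\tfrac12e^{-4\varepsilon H}.\tag{7}$$
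Fix a point $x_0$. For $|v|\le1$, let $\mathcal D_v$ have feature $x_0$ and a label in $\{\pm2\}$ with mean $v$.

*Absolute loss.* Suppose $\mathcal A$ has worst-case excess risk at most $\alpha$, where $0<\alpha\le r/4$. Put $\theta=4\alpha/r$. Given $f$ and $P$, draw each example as $(x,f(x))$ with $x\sim P$ with probability $\theta$, and from $\mathcal D_0$ otherwise.

All predictors have the same risk under $\mathcal D_0$. Hence $\theta\,\mathbb E\|h-f\|_{L_1(P)}\le\alpha$, and $\|h-f\|_{L_1(P)}\le r$ with probability at least $3/4$. Let $\mu$ be the output law of $\mathcal A$ on $\mathcal D_0^n$, which depends on neither $f$ nor $P$. By (7),
$$R(r)\le16n\varepsilon\alpha/r+\log2.$$
Either $\mathfrak M_1\ge r/4$, or we may let $\alpha$ decrease to $\mathfrak M_1$. Both cases give the claim.

*Squared loss.* Suppose the risk is at most $\alpha$, where $0<\alpha\le r^2/4$. Use the same mixture with $\theta=4\alpha/r^2$ and with $\mathcal D_{f(x_0)}$ in place of $\mathcal D_0$. Its regression function is $f$. So $\|h-f\|_{L_1(P)}\le\|h-f\|_{L_2(P)}\le r$ with probability at least $3/4$.

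Let $\mu$ be the output law on $\mathcal D_v^n$, where $v$ is uniform among the $2n+1$ multiples of $1/n$ in $[-1,1]$. For the $v$ nearest to $f(x_0)$, (7) applies with $H=\theta n+1$. Hence
$$R(r)\le16n\varepsilon\alpha/r^2+4+\log(4n+2),$$
and the claim follows as before. ∎

### D.2 Proof of Proposition 4.2

We may assume $r\ge1/n$ and $d(r)\ge1$. Put $d=\min\{n,d(r)\}$ and $\xi=n^{-2}$. Shattering functions may overshoot their margins, so we first extract a family with essentially two values at each point. The counting argument follows [ABCH97].

**Lemma D.1.** There are $M\gtrsim d/\log^2n$ points $x_i$ and numbers $a_i,b_i\in[-1,1]$, with $\Delta_i:=b_i-a_i\ge r$, such that every vector in $\prod_i\{a_i,b_i\}$ is within $\xi$ of some $f\in\mathcal F$ on these points.

*Proof.* Take $2^d$ functions that shatter $d$ points, and round their values to multiples of $\xi$. There are $Q=2n^2+1$ possible values, and any two rounded vectors differ by at least $r$ in some coordinate. Put $B=2dQ^2$.

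A *box* is a set of coordinates, possibly empty, with a pair of values at distance at least $r$ for each coordinate. A family $W$ of rounded vectors *fills* a box if it realizes every choice of these values. We claim that a nonempty $W$ fills at least $2^{\lfloor\log_B|W|\rfloor}$ boxes.

If $|W|<B$, the empty box suffices. Otherwise, form $\lfloor|W|/2\rfloor$ disjoint pairs. Label each pair by a coordinate where its members differ by at least $r$, together with their two values there. At least $|W|/B$ pairs share a label $(i,a,b)$. They yield subfamilies $W_a,W_b$ whose $i$th coordinates equal $a$ and $b$ respectively.

A box filled by either subfamily omits $i$. A box filled by both also extends by $(i,a,b)$. So $W$ fills at least the sum of their counts, and the claim follows by induction.

At most $B^M$ boxes have $M$ or fewer coordinates. The size $M$ of the largest box filled by the full family therefore satisfies $B^M\ge2^{\lfloor d/\log_2B\rfloor}$. Also $M\ge1$. Hence $M\gtrsim d/\log^2B$. ∎

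We index the vectors of Lemma D.1 by a uniformly random $\sigma\in\{0,1\}^M$ and apply Assouad's method.

*Absolute loss.* Let $x$ be uniform on the $M$ points. At $x_i$, let $y\in\{a_i,b_i\}$ take the value chosen by $\sigma_i$ with probability $(1+\theta)/2$, where $\theta=\frac14\min\{1,\sqrt{M/n}\}$.

Flipping $\sigma_i$ changes the law of the sample by KL divergence at most $3n\theta^2/M$, and thus by total variation at most $1/2$. Hence $h(x_i)$ is on the wrong side of $(a_i+b_i)/2$ with probability at least $1/4$. Such an error costs at least $\theta\Delta_i/2$ relative to the favored value, which is the optimal prediction. The excess risk is therefore at least $\theta r/8-\xi$, which proves the first bound.

*Squared loss.* If $M=1$, then $d\lesssim\log^2n$ and the additive term already gives the claim. Otherwise fix $\sigma_M$. For $i<M$, give $x_i$ mass
$$p_i=\min\Big\{\frac1M,\ c\max\Big(\frac1{n\Delta_i^2},\frac1{n\varepsilon\Delta_i}\Big)\Big\},$$
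and put the remaining mass on $x_M$. Let $y\in\{\pm2\}$ have mean $f_\sigma(x)$, where $f_\sigma$ is the function supplied by Lemma D.1.

Flipping $\sigma_i$ changes the law of one example by KL divergence $O(p_i\Delta_i^2+\xi^2)$ and by total variation $O(p_i\Delta_i+\xi)$. There are two cases.

- If $p_i\le c/(n\Delta_i^2)$, Pinsker's inequality bounds the total variation between the output laws by $1/2$.
- Otherwise $p_i\le c/(n\varepsilon\Delta_i)$. Couple the two samples record by record, as in [ASZ21]. Each differing record changes the output law by at most $2\varepsilon$ in total variation, which gives the same bound.

So $h(x_i)$ is on the wrong side of the midpoint with probability at least $1/4$, and the squared error is then at least $\Delta_i^2/16$. The risk is at least
$$\frac1{64}\sum_{i<M}p_i\Delta_i^2\gtrsim\min\Big\{r^2,\ \frac Mn+\frac{rM}{n\varepsilon}\Big\}.$$
Substituting $M\gtrsim\min\{n,d(r)\}/\log^2n$ proves the second bound. ∎

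## Appendix E. Proofs of Results in Section 5

We use the general inequality
$$R(r)\ge d(4r)/8.\tag{8}$$
To see it, let $P$ be uniform on $d$ points shattered at scale $4r$. If $\|g-f_\sigma\|_{L_1(P)}\le r$, the signs of $g(x_i)-s_i$ disagree with $\sigma$ in at most $d/4$ places. For fixed $g$, this holds for at most an $e^{-d/8}$ fraction of the vectors $\sigma$. Averaging over any prior gives (8).

### E.1 Proof of Corollary 5.1

Up to constants, each supremum may be evaluated one summand at a time. Its maximum occurs either at a constant scale or where the summand equals $r$ (for $\Psi_1$) or $r^2$ (for $\Psi_2$). This gives the stated exponents.

For the Hölder ball, disjoint bump functions give $d(r)\gtrsim r^{-p/s}$ for small $r$. The classical sup-norm entropy bound is $O(r^{-p/s})$, and the uniform prior on a net gives the same bound for $R(r)$. Inequality (8) supplies the other two comparisons. ∎

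### E.2 Proof of Corollary 5.2

If $A_1,\dots,A_d$ are shattered at scale $r$, the matrix Khintchine inequality gives
$$rd\le\mathbb E\Big\|\sum_i\sigma_iA_i\Big\|\le\sqrt{2d\log(2p)}.$$
So $d(r)\le2\log(2p)/r^2$.

To bound $R$, put $b=C(\sqrt p/r+1/r^2)$. Draw $z\sim\mathcal N(0,I)$, and let $g_z(A)$ be $(z^\top Az-\operatorname{tr}A)/b$, clipped to $[-1,1]$. Under the shifted law $\mathcal N(\sqrt b\,v,I)$, the unclipped value has mean $v^\top Av$ and variance at most $(2p+4b)/b^2\le r^2/4$. Under that law, the $L_1(P)$ error is therefore at most $r$ with probability at least $1/2$.

The shift has KL divergence $b/2$. By data processing, the same event has prior mass at least $e^{-b}/4$. Thus $R(r)\lesssim\sqrt p/r+1/r^2$. Substituting both bounds, and using $1/\sqrt{n\varepsilon}\le\sqrt p/(n\varepsilon)$, gives the upper bounds.

For the lower bounds, assume by padding that $4\mid p$, and consider the partial matching problem. Alice holds $u\in\{\pm1\}^p$. Bob holds $p/4$ disjoint pairs $ij$ with signs $\zeta_{ij}$. They are promised that all products $\zeta_{ij}u_iu_j$ are equal. Finding this common value with error at most $1/3$ requires $\Omega(\sqrt p)$ bits of one-way communication [GKK+07].

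Put $v=u/\sqrt p$ and $A=\sum\zeta_{ij}(e_ie_j^\top+e_je_i^\top)$. Then $v^\top Av=\pm1/2$ encodes the answer. Given any input distribution, the players publicly draw $\lceil10e^{R(1/20)+1}\rceil$ functions from a nearly optimal prior. Alice names one that is within $1/20$ of her function in $L_1$, under the conditional law of Bob's input. Bob returns its sign at $A$. The error is at most $1/10+e^{-10}$. By Yao's principle, $R(1/20)\gtrsim\sqrt p$. ∎

### E.3 Proof of Proposition 5.1

Each class has $2^p$ members, is bounded by $\rho$, and shatters $p$ points at scale $\rho$. Together with (8), this proves a).

For the cube we use regularized output perturbation [CMS11, LR21, ABG+22]. Let $\hat u$ minimize $\mathcal L_S(u)+\lambda\|u\|_2^2$ over $[-1,1]^p$.

We need the following sensitivity bound, which is [CMS11, Lemma 7] in the constrained form of [LR21]. Suppose a $G$-Lipschitz function is added to a $\mu$-strongly convex function on a closed convex set, and the sum is convex. Then the minimizer moves by at most $G/\mu$.

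Our objective separates over coordinates, and each record contributes a $(4/n)$-Lipschitz term to one coordinate. So $\hat u$ has $\ell_1$ sensitivity at most $4/(\lambda n)$. Adding independent Laplace noise of scale $4/(\lambda n\varepsilon)$ and clipping to $[-1,1]$ is therefore $\varepsilon$-DP.

Clipping does not increase the loss, and centered noise increases the expected squared loss by its variance. Uniform stability [BE02] bounds the expected generalization gap of $\hat u$ by $16/(\lambda n)$. The excess risk is thus at most
$$\lambda p\rho^2+\frac{16}{\lambda n}+\frac{32}{(\lambda n\varepsilon)^2}.$$
For $\lambda=p^{-1/3}$, this is $O(p^{-4/3})=O(n^{-2/3})$.

For the parities, let $x$ be uniform and $y=\chi_s(x)$, with $s$ uniformly random. The best member of the class has risk $(1-\rho)^2\le1-\rho$. Any $h$ has risk at least $1-2\langle h,\chi_s\rangle$.

By Parseval's identity, at most $64p^2$ indices $s$ have $\langle h,\chi_s\rangle>\rho/8$. The output laws on any two data sets are within a factor $e^{n\varepsilon}=e^{p/2}$ of each other. Comparing with one fixed data set gives
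$$\mathbb P\big(\langle h,\chi_s\rangle>\rho/8\big)\le64p^2e^{p/2}2^{-p}=o(\rho).$$
The expected excess risk is therefore at least $\rho/2=n^{-1/2}/2$ for large $p$. ∎
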